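# Completeness of Weighted Regression Calibration for Generic Measurement Error Correction with Many-Level Categorical Data and Hidden Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

A main study records the outcome but not the true exposure, and an external validation study records the true exposure but not the outcome. We determine when the two together identify the causal effect, by any method, on a causal diagram with arbitrary hidden variables. Surrogates may be mediators and may share hidden causes with the outcome. We assume that the measured variables are categorical with a positive joint law, and that both studies sample one population and record the same surrogates and covariates. We also assume that the outcome is a child of the exposure and causes no measured variable, and that the effect would be identified without measurement error.

A polynomial-time graphical test separates two cases. If the diagram passes, and the variable found by the test has at least as many levels as the exposure, then inverse probability weighted, nonparametric regression calibration identifies the effect for almost every law. If the diagram fails, and explicit lower bounds on the numbers of levels hold, then for almost every law no method identifies it. These bounds allow a binary outcome, and a binary exposure when its children have no children. Examples show that weighting can succeed when no unweighted choice of covariates yields a usable surrogacy condition, and show which covariates rescue a biomarker that mediates the effect.

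## 1 Introduction

Regression calibration corrects for exposure measurement error by combining two models [1]. A measurement error model (MEM), fitted in a validation study, predicts the true exposure. An outcome model, fitted in the main study, uses these predictions in its place. The correction depends on which covariates are collected and on which model each of them enters.

Tang, Spiegelman, Wu and Wang [2] analyzed this choice for linear models on eight directed acyclic graphs (DAGs), following similar work on another form of the method [3]. They concluded that both studies must record the common causes of exposure and outcome and the common causes of error and outcome. They left open the case of a biomarker that mediates the effect, a relative of the mediation dilemma in [4]. A more basic question comes before the choice of estimator. Given a diagram and a list of collected variables, does any correction exist? And when regression calibration fails, could another method succeed with the same data?

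Without measurement error, the corresponding question has a complete answer [5–8]. Algorithms that combine several marginal distributions seek formulas valid at every positive law [9]. That standard cannot be met here, because a surrogate may happen to be uninformative, so rank conditions are unavoidable. Such conditions give identification in particular diagrams [10–13], and the proximal ID algorithm combines them with reweighting to obtain general sufficient conditions [14]. For linear models, the validity of conditional instruments has also been characterized [15]. To our knowledge, no necessary and sufficient condition was available for correction by arbitrary methods in the presence of hidden variables.

We give such a condition for almost every law of a categorical, nonparametric model. It covers diagrams in which the outcome comes last and is a child of the exposure, under the design and level conditions C.1–C.4 below. Sufficiency combines two established ideas, reweighting [5, 8] and matrix inversion [10]. The main contribution is the converse: when this combination fails, every method fails.

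Section 2 defines the estimand and weighted regression calibration. Section 3 states the criterion, section 4 applies it, and section 5 discusses its scope. The proofs are in the supplemental material (SM) that follows.

## 2 Causal Estimand and Weighted Regression Calibration

### 2.1 Causal Estimand and Study Design

Let $X$ be the true exposure, with $k\ge2$ levels, and let $Y$ be a numerical outcome. Let $W$ contain all other measured variables, whether surrogates, covariates or mediators, and put $O=W\cup\{X,Y\}$. A variable $u$ has $r_u$ levels, and $w_u$ denotes its value. For a set $V\subseteq W$ of non-descendants of $X$, the estimand is the conditional average treatment effect

$$\tau=E[Y^x-Y^{x'}\mid V=v],\qquad x\ne x'.$$

Taking $V=\emptyset$ gives the average treatment effect.

The causal model is a DAG on $O$ and any finite number of hidden variables, whose state spaces are unrestricted. A covariate that is not collected is hidden. We assume:

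- **C.1 Design.** The main study provides $P(W,Y)$ and the validation study provides $P(W,X)$. These are margins of one strictly positive law, and $2\le r_u<\infty$ for all $u\in O$.

The effect is *identified at $P$* if all causal models on the DAG that satisfy C.1 and share these two margins have the same $\tau$.

### 2.2 Directed Acyclic Graphs with Hidden Variables

We work with the latent projection $G$ of the DAG onto $O$. It has $u\to u'$ when the DAG has a directed path from $u$ to $u'$ whose interior is hidden. It has $u\leftrightarrow u'$ when a hidden variable has such paths to both. Parents and children refer to $G$.

- **C.2 Outcome.** $X\to Y$ is an edge of $G$, and $Y$ has no children.

For $R\subseteq O$, write $R^+$ for $R$ together with its parents. A *sink* of $R$ is a member with no child in $R$. The *districts* of $R$ are its connected components under the bidirected edges inside $R$.

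Let $Q[R]$ be the distribution of $R$ when all other measured variables are set by intervention. It depends only on the variables in $R^+$. Tian and Pearl [5] showed that

$$Q[R]=\prod_{D\text{ a district of }R}Q[D],\tag{1}$$

$$\sum_{w_u}Q[R]=Q[R\setminus u]\quad\text{for every sink }u\text{ of }R,\tag{2}$$

and that these identities determine each factor in (1) as a rational function of a positive $Q[R]$.

Call $R$ *reachable* if it is obtained from $O$ by repeatedly deleting a sink or a district. A reachable set with a single district is *intrinsic*. For reachable $R$, the kernel $Q[R]$ is positive and can be computed from $P(O)$.

Let $A$ consist of $V\cup\{Y\}$ and all vertices with a directed path to this set that avoids $X$. Then

$$P(Y^x=y,V=v)=\sum_{A\setminus(V\cup\{Y\})}\ \prod_{D\text{ a district of }A}Q[D].\tag{3}$$

The left side is identified from $P(O)$ throughout the model exactly when the following condition holds [6–8].

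- **C.3 Identification without measurement error.** Every district of $A$ is reachable.

Let $S^*$ be the district of $A$ that contains $Y$. The validation study supplies every factor of (3) except $Q[S^*]$.

### 2.3 Weighted Regression Calibration

Call a set *admissible* if it is obtained from $O$ by repeating the following two steps.

1. **Drop** a sink that is not in $S^*\cup\{X\}$.
2. **Weight out** a district $D$ with $Y\notin D$ and $X\notin D^+$, that is, delete it from the set.

Neither step requires the true exposure, so both can be carried out in the main study.

Fix an admissible set $R$, and let $S=S(R)$ be its district containing $Y$. Let $\lambda(W)$ be the product of the kernels $Q[D]$ of the districts that were weighted out. The *MEM set* $M$ consists of the variables of $W$ that were not dropped. The *outcome set* is $T=S^+\setminus\{X,Y\}$, which is contained in $M$.

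Weight both studies by $1/\lambda(W)$, and write $\tilde p$ for the weighted law. Section S2 shows that

$$\tilde p(y\mid w_M)=\sum_x g(y\mid x,w_T)\,\tilde p(x\mid w_M),\qquad g=\frac{Q[S]}{Q[S\setminus Y]}.\tag{4}$$

This is the nonparametric regression calibration equation. If the mean of $g$ is linear in $x$, taking means gives the usual regression of $Y$ on the imputed exposure.

*Weighted regression calibration* solves (4) for $g$, forms $Q[S]=g\,Q[S\setminus Y]$, obtains $Q[S^*]$ by (1) and (2), and applies (3).

## 3 Validity and Completeness of Weighted Regression Calibration

### 3.1 Identification of the Causal Effect

A district $D$ of an admissible set $R$ is an *exposure district* if $Y\notin D$ and $X\in D^+$. A *calibrating variable* for $R$ is any

$$a\in D^+\setminus S(R)^+,\qquad D\text{ an exposure district of }R.$$

Such a variable enters the MEM but not the outcome model. The diagram *passes* if some admissible set has a calibrating variable, and otherwise it *fails*.

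For the converse we need a condition on the numbers of levels. Let $d$ be the number of variables of $W$ in the district of $O$ that contains $Y$. Let $m$ be the number of children of $X$ that have a child.

- **C.4 Levels.** $k>\min(m+1,d)$, and each of these $d$ variables has more than $(k+1)d$ levels.

If $Y$ shares no hidden cause with another measured variable, C.4 is vacuous. If $m=0$, it allows every $k\ge2$.

Section S1 gives Euclidean coordinates in which the laws of the model form a set with nonempty interior. A property is *generic* if it holds at all laws of the model outside the zero set of a nonzero polynomial in these coordinates. It then holds almost everywhere.

**Theorem.** *Assume C.1–C.3.*

*(a) Validity. If an admissible set has a calibrating variable with at least $k$ levels, then at a generic law, weighted regression calibration with that set identifies the distribution of $(Y^x,V)$ for every $x$.*

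*(b) Completeness. If the diagram fails and C.4 holds, then at a generic law $\tau$ is not identified. There are causal models on the same DAG, with exactly the same main study and validation study laws, whose effects fill an open interval around the true $\tau$.*

*(c) Computation. For $u\in W\cup\{X\}$, let $R_u$ be the result of applying the two steps in any order, never removing $u$, until neither applies. The diagram passes if and only if one of the sets $R_u$ has a calibrating variable.*

Suppose that C.1–C.4 hold and that every variable of $W$ has at least $k$ levels. Then some method generically identifies $\tau$ if and only if weighted regression calibration does. Part (c) decides this with $|W|+1$ reductions of the graph, each of at most $|W|$ steps. When the diagram fails, increasing the two sample sizes cannot help, whereas observing $X$ and $Y$ together in a random internal validation sample identifies $\tau$ by C.3.

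### 3.2 Why Other Methods Cannot Do Better

It is not enough to show that each equation (4) is underdetermined. Different admissible sets give different equations, which might identify $\tau$ jointly. The diagram also imposes constraints that appear only after weighting by functions of $X$.

The proof constructs one perturbation of the joint law that respects all of these at once. It starts by changing $Q[S^*]$, and extends the change through the intrinsic sets in order of size. At each stage, an interaction term cancels whatever the main study would detect. A matroid packing theorem [16] shows that enough interaction terms exist. A theorem of Evans [17] then shows that the perturbed law comes from a causal model on the original DAG.

## 4 Examples

### 4.1 The Eight Covariate Types and Biomarkers

In [2], a covariate is classified by its arrows into $X$, the surrogate $Z$, and $Y$. Three types matter here. Type $V_6$ points into $Z$ only, type $V_7$ into $X$ only, and type $V_8$ into $X$ and $Z$ only.

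Take $X\to Z$, $X\to Y$, and mutually independent measured covariates of any of the eight types. Table 1 lists the consequences of the theorem.

**Table 1. Generic identification of the average treatment effect**

| Link between $Z$ and $Y$ | Interpretation | Identified exactly when |
|---|---|---|
| None | DAGs 1–8 of [2] | Always |
| $Z\leftrightarrow Y$ | Uncollected common cause of error and outcome, or proxy of a hidden biomarker | A $V_7$ or $V_8$ is measured |
| $Z\to Y$ | Biomarker as mediator | A $V_6$, $V_7$ or $V_8$ is measured |
| Both | Confounded mediating biomarker | A $V_7$ is measured |

*Every variable of $W$ has at least $k$ levels, and $Z$ has at least $k+2$ when $Z\leftrightarrow Y$ is present.*

In rows 1 and 3, $S=\{Y\}$ and the exposure districts of $O$ are $\{X\}$ and $\{Z\}$. In row 2, the only exposure district is $\{X\}$, and dropping $Z$ reduces $S$ to $\{Y\}$. In row 4, $S^*=\{Z,Y\}$, so $Z$ cannot be dropped.

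The two biomarker diagrams left open in [2] belong to rows 3 and 2. Their only covariate points into all of $X$, $Z$ and $Y$. In the setting of Table 1, therefore, no estimator corrects for measurement error under either diagram. Row 2 also shows that a common cause of error and outcome need not be collected if an instrument for the exposure is available.

### 4.2 Correction by Weighting

Consider

$$X\to Y,\qquad X\to Z,\qquad L_1\to L_2\to Z,\qquad Z\leftrightarrow L_1\leftrightarrow Y.$$

Without adjustment, the path $Z\leftarrow L_2\leftarrow L_1\leftrightarrow Y$ makes the error differential. Adjusting for either covariate opens $Z\leftrightarrow L_1\leftrightarrow Y$. Given $X$, the only available separation from $Y$ is that of $L_2$ given $L_1$, and these two covariates are independent of $X$. Thus no unweighted choice of covariates gives a usable surrogacy condition.

Nevertheless, the diagram passes. Weight out $\{L_2\}$ and drop $L_1$. Then $Z$ is calibrating, and (4) is equivalent to

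$$\sum_{l_1}\frac{P(l_1,l_2,z,y)}{P(l_2\mid l_1)}=\sum_xP(Y^x=y)\sum_{l_1}\frac{P(x,l_1,l_2,z)}{P(l_2\mid l_1)}.$$

### 4.3 Failure Despite Control of Confounding

Now consider

$$X\to Y,\qquad X\to Z,\qquad L\to X,\qquad Z\leftrightarrow L\leftrightarrow Y.$$

Adjusting for $L$ controls confounding, and $Z$ is independent of $Y$ under an intervention on $X$. However, the only admissible sets are $O$ and $O\setminus Z$. In both, the only exposure district is $\{X\}$, and $\{X\}^+=\{L,X\}\subseteq S^+$. The diagram fails. If $L$ and $Z$ have at least $2k+3$ levels, then at a generic law no method identifies the average treatment effect.

## 5 Discussion

### 5.1 Summary of Main Results

Under the stated design and level conditions, the existence of a generic measurement error correction is a property of the diagram. It can be checked before data collection, for any proposed list of covariates. When a correction exists, the test supplies the weights, the MEM set and the outcome set. The resulting formula is rational in the two sets of cell probabilities, so the delta method applies to its plug-in estimate. We have not compared the efficiency of different admissible sets.

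### 5.2 Other Measurement Error Structures

The converse is proved for categorical variables, and we have not determined how far C.4 can be weakened. For continuous variables, (4) becomes an integral equation, and we do not prove a converse. Restrictions on functional form, such as the linearity assumed in [2], can identify effects in diagrams that fail our test. The theorem also does not cover outcomes that affect the surrogate, covariates recorded in only one study, or validation samples from a different population [18].

---

# Supplemental Material

## S1 Set-up

### S1.1 Coordinates for the Model

For a set $H$ of variables, an *$H$-interaction* is a function whose sum over $w_u$ is zero for each $u\in H$. It may depend on other variables as well. If $H$ is empty, every function qualifies.

**Lemma 1.** *For $u\in H$, let $f_u$ be a function free of $w_u$, and suppose $\sum_{w_{u'}}f_u=\sum_{w_u}f_{u'}$ for all $u\ne u'$. There is a function $f$, linear in the $f_u$, with $\sum_{w_u}f=f_u$ for all $u$. The other solutions are obtained by adding $H$-interactions.*

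*Proof.* Let $E_u$ average over $w_u$. For nonempty $I\subseteq H$, put $f^I=(\prod_{u'\in I\setminus u}E_{u'})f_u/r_u$. By hypothesis, this does not depend on the choice of $u\in I$. Put $f=\sum_{I\ne\emptyset}(-1)^{|I|+1}f^I$. Since $E_uf^I=f^{I\cup\{u\}}$, the terms of $E_uf$ cancel in pairs, except for $f^{\{u\}}=f_u/r_u$. The last claim is immediate. ∎

A *kernel system* assigns to each intrinsic $S$ a real function $Q[S]$ of the variables in $S^+$, subject to (2) for intrinsic sets. Kernels of other reachable sets are defined by (1), with $Q[\emptyset]=1$. Then (2) holds for all reachable sets, because a sink occurs only in the factor of its own district.

Build a kernel system in order of size. For an intrinsic $S$, the required sums $Q[S\setminus u]$ satisfy the hypothesis of Lemma 1, since summing out a second sink $u'$ gives $Q[S\setminus\{u,u'\}]$. Hence $Q[S]$ is the solution from Lemma 1 plus an arbitrary interaction $\theta_S$ in the sinks of $S$.

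Kernel systems are therefore parametrized by $\theta=(\theta_S)$ in a vector space. Moreover,

$$Q[S]-\theta_S\ \text{ is a polynomial in the coordinates }\theta_{S'}\text{ with }S'\subsetneq S.\tag{5}$$

This is a variant of the parametrization in [19]. Positive kernel systems form an open set, are determined by $Q[O]$, and give laws in the nested Markov model [8, 19].

We use two published results. For finite measured state spaces and unrestricted hidden variables, the set of measured laws of a DAG is semialgebraic [20] and has the same dimension as the nested Markov model [17]. So the set $\Theta$ of coordinates arising from causal models with positive laws is semialgebraic and has nonempty interior. Its boundary lies in the zero set of a nonzero polynomial. **A generic law is thus an interior point of $\Theta$.**

A matrix with entries polynomial in $\theta$ has full rank generically if it has full rank at one point. That point need not belong to $\Theta$.

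### S1.2 Order of Deletions

**Lemma 2.** *If $R$ and $R'$ are both reachable, or both admissible, then $R\cap R'$ can be obtained from $R$ by deletions of the corresponding kind. Every $B\subseteq O$ therefore lies in a smallest admissible set $\mathrm{cl}(B)$. An admissible set containing $B$ equals $\mathrm{cl}(B)$ exactly when no step of section 2.3 applies without removing a member of $B$.*

*Proof.* Repeat inside $R$ the deletions that lead from $O$ to $R'$, ignoring absent vertices. A sink remains a sink in any subset containing it. The remaining part of a district $D$ is a union of districts $D'$ with $D'\subseteq D$ and $D'^+\subseteq D^+$. Each deletion therefore remains allowed. The other claims follow. ∎

In particular, the kernel of any reachable set without $Y$ can be computed from $Q[O\setminus Y]=P(W,X)$.

## S2 Validity: Proof of Part (a)

We first show that

$$Q[R]=\sum_{w_{W\setminus M}}\frac{P(x,w,y)}{\lambda(w)}.\tag{6}$$

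This holds for $R=O$. Dropping a sink preserves it by (2). Weighting out $D$ divides it by $Q[D]$. No previously dropped variable is a parent of $D$, so this factor can be moved inside the sum. This proves (6). The weight $\lambda$ depends only on $W$ and is known from the validation law.

Thus $\tilde p(x,w_M,y)$ is proportional to $Q[R]=g\,Q[R\setminus Y]$, which gives (4). Its left side is known from the weighted main study, and $\tilde p(x\mid w_M)$ is known from the weighted validation study.

Let $a\in D^+\setminus S^+$ be calibrating. By C.2, $a\ne X$. Fix all variables other than $X$ and $a$. Since $g$ is free of $w_a$, equation (4) determines it if the matrix $\tilde p(x\mid w_M)$, indexed by $(x,w_a)$, has rank $k$. Up to positive row and column scalings, this matrix is $Q[R\setminus S]$.

Start from the uniform law, whose kernels are constant. Number the levels from 1 and put

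$$h(x,w_a)=1\{x=w_a\}-k^{-1}1\{w_a\le k\}.$$

This function sums to zero in each argument. For each sink of $D$ other than $X$ and $a$, multiply $h$ by a zero-sum function of that sink which equals 1 at its fixed value. Add the product to $\theta_D$.

By (5), the other districts of $R$ keep their kernels. The first $k$ columns of the matrix become a positive multiple of $I+(c-k^{-1})\mathbf 1\mathbf 1^\top$, where $c>0$ is the former value of $Q[D]$. This block has eigenvalues $1$ and $kc$. The rank is therefore generically $k$, simultaneously for the finitely many fixed values.

Hence $g$ is identified, and so is $Q[S]$. As $S^*\subseteq S$ and both are reachable, Lemma 2 gives $Q[S^*]$. Formula (3) completes the proof. ∎

## S3 Completeness: Proof of Part (b)

Throughout this section the diagram fails and C.4 holds. Label the two exposure levels in $\tau$ as 1 and 2.

### S3.1 Reduction to a Linear Problem

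For each intrinsic $S$ containing $Y$, let $H(S)$ be its set of sinks other than $Y$. By C.2, $X\notin H(S)$. We will construct functions $\Delta_S$ of the variables in $S^+\setminus Y$. For reachable $R$ containing $Y$, write $S(R)$ for the district of $Y$ and put

$$\Delta[R]=\Delta_{S(R)}\,Q[R\setminus S(R)].$$

We require

$$\sum_{w_u}\Delta_S=\Delta[S\setminus u]\quad\text{for all }u\in H(S),\tag{7}$$

$$\sum_x\Delta[R]=0\quad\text{for all admissible }R,\tag{8}$$

$$\ell(\Delta_{S^*}):=\sum_w\{\Delta_{S^*}(1,w)\,\omega(1,w)-\Delta_{S^*}(2,w)\,\omega(2,w)\}\ne0.\tag{9}$$

In (9), $w$ ranges over the values of $(S^*)^+\setminus\{X,Y\}$, and

$$\omega(x,w)=\sum_{A\setminus(S^*)^+}1\{w_V=v\}\prod_{D\ne S^*}Q[D],$$

where the product is over districts of $A$.

These requirements suffice. Choose $b(y)$ with $\sum_y b(y)=0$ and $\sum_y y\,b(y)=1$. Replace $Q[S]$ by $Q[S]+\varepsilon b(y)\Delta_S$ whenever $Y\in S$, and leave the other intrinsic kernels unchanged. By (7), the result is a kernel system. At an interior point of $\Theta$, it comes from a causal model for all small $|\varepsilon|$.

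The joint law changes by $\varepsilon b(y)\Delta[O]$. This change sums to zero over $y$, and by (8) it sums to zero over $x$. Both study laws are therefore unchanged. By (3), $\tau$ changes by $\varepsilon\,\ell(\Delta_{S^*})/P(V=v)$, as required.

### S3.2 Districts Visible in the Main Study

Call $S$ *visible* if $S=S(R)$ for some admissible $R$. Every visible set contains $S^*$.

**Lemma 3.** *If $R$ is admissible and $S=S(R)$, the districts of $\mathrm{cl}(S)$ are $S$ and the exposure districts of $R$. There are at most $m+1$ exposure districts.*

*Proof.* Weight out all other districts of $R$. Since the diagram fails, each exposure district has $D^+\subseteq S^+$. Each of its vertices is therefore a parent of $S$, and is not a sink. No further step avoids $S$, so Lemma 2 gives the first claim. An exposure district contains $X$ or a child of $X$, and such a child has a child in $S$. This gives the count. ∎

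For visible $S$, put $\Pi_S=Q[\mathrm{cl}(S)\setminus S]$. The remaining factors of $\Delta[R]$ are positive and free of $x$. So, for every admissible $R$ with $S(R)=S$, requirement (8) is the same equation:

$$\sum_x\Pi_S\,\Delta_S=0.\tag{10}$$

Split $H(S)$ into the set $H_1$ of vertices with a child in $\mathrm{cl}(S)\setminus S$, and the rest, $H_0$. Then $\Pi_S$ depends only on variables in $S^+\setminus(H_0\cup\{Y\})$. If $S^*$ is not visible, use the conventions $\Pi_{S^*}=1$, $H_1=\emptyset$ and $H_0=H(S^*)$ for it.

### S3.3 Two Rank Lemmas

**Lemma 4.** *Let $K_1,\dots,K_n$ be disjoint nonempty subsets of $W$ with union $K$. Suppose $0\le n<k$ and $\sum_{u\in K_j}1/r_u<1/(k+1)$ for each $j$. Fix a point $w^\circ$. There are positive functions $F_j(x,w_{K_j})$ and $K_j$-interactions $\varphi_j(w_{K_j})$ such that:*

*(i) every function of $w_K$ equals $\sum_x\varphi(x,w_K)\prod_jF_j(x,w_{K_j})$ for some $K$-interaction $\varphi$;*

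*(ii) $\varphi_j(w^\circ)\ne0$, and $F_j$ is constant in $x$ wherever $\varphi_j\ne0$.*

*Proof.* The case $n=0$ is immediate. Otherwise, first consider one set $K_j$, with grid of values $E$. Let $\mathcal P\subseteq\mathbb R^E$ be the space of $K_j$-interactions, and let $\mathcal A=\mathcal P^\perp$. Then

$$\rho:=\dim\mathcal A=|E|\Big\{1-\prod_{u\in K_j}(1-1/r_u)\Big\}<\frac{|E|}{k+1}.$$

Evaluation at the points of $E$ gives linear functionals on $\mathcal A$. They form a matroid of rank $\rho$. Permutations of the levels of each variable preserve this matroid and act transitively on $E$. A random image of a basis therefore contains each point with probability $\rho/|E|$. Hence $\operatorname{rank}(B)\ge\rho|B|/|E|$ for all $B\subseteq E$, and

$$k\{\rho-\operatorname{rank}(B)\}\le|E\setminus B|.$$

Edmonds' theorem [16] states that a matroid has $k$ disjoint bases exactly when this inequality holds for every $B$. Let $C_1,\dots,C_k$ be such bases.

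Their complement has more than $\rho$ points, so it supports a nonzero $\varphi_j\in\mathcal P$. After permuting levels, we may assume $\varphi_j(w^\circ)\ne0$. Put

$$F_j(x,\cdot)=1/(1_{C_x}+\eta),\qquad\eta>0.$$

This gives (ii).

The map $(\alpha_x)\mapsto\sum_x(1_{C_x}+\eta)\alpha_x$ on $\mathcal A^k$ is injective at $\eta=0$, because the $C_x$ are disjoint bases. It remains injective for small $\eta$. The subspaces $\mathcal A/F_j(x,\cdot)$ then form a direct sum. Add a complementary subspace, indexed by 0, and take the dual decomposition $\mathbb R^E=\bigoplus_{i=0}^k\mathcal E_{j,i}$. We obtain

$$F_j(x,\cdot)\,\mathcal P=\{\mathcal A/F_j(x,\cdot)\}^\perp=\bigoplus_{i\ne x}\mathcal E_{j,i}.$$

Now take all $j$ together. The functions of $w_K$ are spanned by the spaces $\bigotimes_j\mathcal E_{j,i_j}$. Because $n<k$, some level $x$ differs from every $i_j$. That space is then contained in $\prod_jF_j(x,\cdot)$ times the space of $K$-interactions. This proves (i). ∎

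**Lemma 5.** *The following hold generically.*

*(i) For every visible $S$ and every fixed value of $S^+\setminus(H(S)\cup\{X,Y\})$, the map*

$$\Lambda:\varphi\longmapsto\sum_x\Pi_S\,\varphi$$

*sends the $H_1$-interactions $\varphi(x,w_{H_1})$ onto all functions of $w_{H_1}$.*

*(ii) There is an $H(S^*)$-interaction $\Delta_{S^*}$ satisfying (9) and (10).*

*Proof.* Fix a value $w^\circ$ of $W$ with $w^\circ_V=v$. Define a base point $\theta^0$ by the following law without hidden variables. Each variable outside $A\setminus S^*$ is uniform, whatever its parents. With probability $1-\delta$, a variable $u\in A\setminus S^*$ equals $w_u^\circ$ if all its parents in $A$ agree with $w^\circ$, and equals another fixed level otherwise. With probability $\delta$, it is uniform. For $0<\delta<1$, all kernels are positive and free of $x$.

**(i)** Assign each vertex of $H_1$ to an exposure district containing one of its children. This divides $H_1$ into nonempty groups $K_1,\dots,K_n$, attached to distinct districts $D_1,\dots,D_n$. By Lemma 3, $n\le\min(m+1,d)<k$. By C.4, Lemma 4 applies.

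With the remaining variables at their fixed values, consider

$$h_j=Q^{0}[D_j]\left\{\frac{kF_j}{\sum_xF_j}-1\right\},$$

where $Q^0$ denotes the kernels at $\theta^0$. This function sums to zero over $x$, and its arguments lie in $D_j^+$. No sink of $D_j$ lies in $H_1$. As in section S2, multiplying by zero-sum functions of the sinks other than $X$ extends $h_j$ to an interaction in all sinks of $D_j$.

Add $t$ times these interactions to the coordinates $\theta_{D_j}$, and call the result $\theta^t$. The exposure districts are disjoint, so (5) gives, at the fixed values,

$$\Pi_S=\Pi_S^0\prod_{j=1}^n\left\{1-t+t\,\frac{kF_j}{\sum_xF_j}\right\}.\tag{11}$$

Here $\Pi_S^0$ is positive and free of $x$. At $t=1$, Lemma 4(i) shows that $\Lambda$ is onto. This proves (i), since there are finitely many choices of $S$ and of fixed values.

**(ii)** Apply this construction to $S^*$, fixing the variables of $(S^*)^+\setminus(H(S^*)\cup\{X,Y\})$ at $w^\circ$. If $S^*$ is not visible, take $n=0$. Choose an $H_0$-interaction $\chi(w_{H_0})$ with $\chi(w^\circ)=1$. To each $\varphi$ in the domain of $\Lambda$, associate the function $\Delta^\varphi$ that equals $\varphi\chi$ at the fixed values and vanishes elsewhere. It is an $H(S^*)$-interaction.

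Let

$$\varphi^*=(1\{x=1\}-1\{x=2\})\prod_j\varphi_j.$$

By Lemma 4(ii) and (11), $\Pi_{S^*}$ is constant in $x$ wherever $\prod_j\varphi_j\ne0$. Hence $\Lambda\varphi^*=0$ at every $\theta^t$.

We next evaluate $\ell(\Delta^{\varphi^*})$ at $t=0$ in the limit $\delta\to0$. Let $w$ agree with $w^\circ$ outside $H(S^*)$. In the limit, $\omega(x,w^\circ)=1$. Suppose instead that $w_u\ne w_u^\circ$ for some $u\in H(S^*)$. If $u\in V$, then $\omega(x,w)=0$.

Otherwise, $u$ has a directed path in $A$ to $V\cup\{Y\}$. Its first step leaves $S^*$, because $u$ is a sink. Follow the path until it reaches $V$ or is about to return to $S^*$. In the limiting law, each variable on this stretch differs from its value in $w^\circ$. The last lies in $V$ or in $(S^*)^+$, so again $\omega(x,w)=0$. Therefore

$$\ell(\Delta^{\varphi^*})\longrightarrow2\prod_j\varphi_j(w^\circ)\ne0.$$

Fix a sufficiently small $\delta>0$. Along the line $\theta^t$, the polynomial $\ell(\Delta^{\varphi^*})$ is nonzero at $t=0$, and a minor witnessing that $\Lambda$ is onto is nonzero at $t=1$. Both are nonzero at some $t$. There, the combined map

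$$\varphi\longmapsto(\Lambda\varphi,\ \ell(\Delta^\varphi))$$

is onto, because $\varphi^*$ lies in the kernel of $\Lambda$. The combined map is therefore generically onto. A preimage of $(0,1)$ gives (ii). ∎

### S3.4 Construction of the Perturbation

Fix an interior point of $\Theta$ at which Lemma 5 holds. We define $\Delta_S$ in order of size, maintaining (7), and (10) for visible sets.

If $S\not\supseteq S^*$, put $\Delta_S=0$. Such a set is not visible, and both sides of (7) vanish. For $S=S^*$, use Lemma 5(ii). Both sides of (7) again vanish, and (9) and (10) hold.

Now let $S\supsetneq S^*$. By induction, summing $\Delta[S\setminus u]$ over a second vertex $u'\in H(S)$ gives $\Delta[S\setminus\{u,u'\}]$. Indeed, $u'$ occurs only in the factor of its own district, and either (7) or (2) applies to that factor. Lemma 1 therefore gives a solution $\Delta^0$ of (7). If $S$ is not visible, put $\Delta_S=\Delta^0$.

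If $S$ is visible, put $e=\sum_x\Pi_S\Delta^0$. We claim that $e$ is an $H_0$-interaction. For $u\in H_0$, the function $\Pi_S$ is free of $w_u$, so

$$\sum_{w_u}e=\sum_x\Pi_S\,\Delta[S\setminus u]=\sum_x\Delta[\mathrm{cl}(S)\setminus u].$$

If $u\in S^*$, this is zero because $\Delta[S\setminus u]=0$. If $u\notin S^*$, then $u$ is a sink of $\mathrm{cl}(S)$ that may be dropped. The set $\mathrm{cl}(S)\setminus u$ is then admissible, and its district containing $Y$ is smaller than $S$. The sum is zero by induction. This proves the claim.

For each fixed value of $S^+\setminus(H(S)\cup\{X,Y\})$, choose a linear right inverse of $\Lambda$, using Lemma 5(i). Apply it to $e$, using the same right inverse for every value of $H_0$. The result $\varphi$ is an $H_1$-interaction with $\sum_x\Pi_S\varphi=e$. By linearity and the claim, it is also an $H_0$-interaction.

Thus $\Delta_S=\Delta^0-\varphi$ satisfies both (7) and (10). This completes the induction. Requirements (7)–(9) hold, and section S3.1 proves part (b). ∎

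## S4 Computation: Proof of Part (c)

By Lemma 2, $R_u=\mathrm{cl}(\{u\})$, whatever the order of the steps. These sets are admissible, which proves one direction.

Conversely, let $R$ be minimal among the admissible sets with a calibrating variable, and let $D$ be the corresponding exposure district. Weighting out a district leaves $D$ and $S(R)$ unchanged. Dropping a vertex outside $D$ leaves $D$ unchanged and can only shrink $S(R)$. Either step would preserve the calibrating variable. By minimality, the only available steps therefore drop vertices of $D$.

Suppose that two vertices $u,u'\in D$ can be dropped. Choose $z\in D$ that is $X$ or a child of $X$. Take a shortest bidirected path in $D$ from $z$ to $\{u,u'\}$, and name the vertices so that it ends at $u$. It avoids $u'$. After $u'$ is dropped, $u$ and $z$ remain in one exposure district. Also $u\notin S(R)^+$, since $u$ lies outside $S(R)$ and has no child in $R$. So $u$ is calibrating for $R\setminus u'$, contradicting minimality.

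At most one step is therefore available in $R$. If it drops $u$, Lemma 2 gives $R=R_u$. If none is available, it gives $R=R_X$. ∎

## References

1. Carroll RJ, Ruppert D, Stefanski LA, Crainiceanu CM. *Measurement Error in Nonlinear Models*. 2nd ed. Chapman & Hall/CRC; 2006.
2. Tang W, Spiegelman D, Wu Y, Wang M. Causal covariate selection for the imputation-based regression calibration method for exposure measurement error bias correction. arXiv:2312.07829.
3. Tang W, Spiegelman D, Liao X, Wang M. Causal selection of covariates in regression calibration for mismeasured continuous exposure. arXiv:2212.00795.
4. Boe L, Shaw PA, Midthune D, et al. Issues in implementing regression calibration analyses. arXiv:2209.12304.
5. Tian J, Pearl J. A general identification condition for causal effects. *Proc AAAI*; 2002. Also: On the testable implications of causal models with hidden variables. *Proc UAI*; 2002.
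6. Shpitser I, Pearl J. Identification of joint interventional distributions in recursive semi-Markovian causal models. *Proc AAAI*; 2006.
7. Huang Y, Valtorta M. Pearl's calculus of intervention is complete. *Proc UAI*; 2006.
8. Richardson TS, Evans RJ, Robins JM, Shpitser I. Nested Markov properties for acyclic directed mixed graphs. *Ann Stat*. 2023;51:334–361.
9. Lee S, Bareinboim E. Causal effect identifiability under partial-observability. *Proc ICML*; 2020.
10. Kuroki M, Pearl J. Measurement bias and effect restoration in causal inference. *Biometrika*. 2014;101:423–437.
11. Allman ES, Rhodes JA, Stanghellini E, Valtorta M. Parameter identifiability of discrete Bayesian networks with hidden variables. arXiv:1406.0541.
12. Zhou Y, Tchetgen Tchetgen E. Causal inference with a hidden treatment. arXiv:2405.09080.
13. Liu J, Ghassami A. Causal inference for long-term effects from separate treatment and outcome data. arXiv:2612.00715.
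14. Shpitser I, Wood-Doughty Z, Tchetgen Tchetgen EJ. The proximal ID algorithm. *J Mach Learn Res*. 2023;24.
15. Henckel L, Buttenschön M, Maathuis MH. Graphical tools for selecting conditional instrumental sets. arXiv:2208.03697.
16. Edmonds J. Lehman's switching game and a theorem of Tutte and Nash-Williams. *J Res Natl Bur Stand*. 1965;69B:73–77.
17. Evans RJ. Margins of discrete Bayesian networks. *Ann Stat*. 2018;46:2623–2656.
18. Li Z, Spiegelman D, Wang M, Wang Z, Zhou X. Transportability of regression calibration with external validation studies for measurement error correction. arXiv:2601.17961.
19. Evans RJ, Richardson TS. Smooth, identifiable supermodels of discrete DAG models with latent variables. *Bernoulli*. 2019;25:848–876.
20. Rosset D, Gisin N, Wolfe E. Universal bound on the cardinality of local hidden variables in networks. *Quantum Inf Comput*. 2018;18:910–926.
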